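\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newcommand{\SNR}{{\sf SNR}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}

\title{Exact Feedback Capacity of the Gaussian Multicast Channel:\\ The Weak-Receiver and Coherent Wideband Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The feedback capacity of the Gaussian multicast channel, in which each of $K$ receivers decodes the messages of all $M$ transmitters, has been known to within a constant gap. We determine it exactly in two power-limited regimes. First, for $M=2$ and any $K$, we find the capacity region when one receiver has a beamforming SNR below $0$ dB and the others are stronger by an explicit margin. This regime contains an open set of complex channel matrices. Under a condition of the same kind, we find the sum capacity for any number of transmitters with identical gains. The scheme runs a linear feedback code for the weak receiver, and serves the other receivers at no cost in power through \emph{message-dependent rotations} of that code. Second, for all $M$, $K$ and all nonnegative gains, we find the capacity region in the wideband limit, where Cover-Leung's scheme turns out to be optimal. For $M=2$ our converse holds for all gains, and it shows that the cut-set bound is loose whenever $K\ge2$ and the gains are positive.
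\end{abstract}
\begin{IEEEkeywords}
Dependence Balance, Feedback Capacity, Gaussian Multicast Channel, Linear Feedback Codes, Wideband Limit
\end{IEEEkeywords}

\section{Introduction}

Few Gaussian networks have a known feedback capacity. The classical example is the two-user multiple-access channel (MAC), where Ozarow's linear feedback code meets the cut-set bound~\cite{Ozarow}. Suh, Goela and Gastpar~\cite{SGG} added further receivers that want the same messages and also provide feedback. They showed that feedback gives an unbounded gain in this multicast channel. They also showed that Cover-Leung's scheme~\cite{CL} is within $\log_2\{2(M-1)\}$ bits per transmitter of the cut-set bound.

This leaves open what the capacity is, and whether either bound equals it. The question matters most at low signal-to-noise ratio (SNR), where a one-bit gap exceeds the capacity itself. It is natural to try Ozarow's code, but that code retransmits past noise, and the noise of one receiver is interference at every other. In fact, linear feedback codes with a message point are strictly suboptimal for multicast even with one transmitter~\cite{WMW}.

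In this paper we get around this obstacle when one receiver is weak. The transmitters add a common correction to a linear feedback code, so that the weak receiver sees no noise but its own. They then rotate the signal by unitary matrices that depend on earlier messages. The rotations use no power and cost the weak receiver nothing, yet they deliver all the messages to the stronger receivers. Together with a matching converse, this gives the following results.
\begin{itemize}
\item For $M=2$, we obtain the capacity region when one receiver has beamforming SNR $\bar P<1$ and the others are sufficiently stronger (Corollary~\ref{cor:exact}). For nonnegative gains, a factor $4/(1-\bar P)^2$ on each link suffices. This is $6$ dB at low SNR.
\item For any $M$ and identical transmitters, we obtain the sum capacity when the sum rate is below one bit and a margin holds that tends to $3$ dB at low SNR (Theorem~\ref{thm:M}). Already for $M=2$, this capacity lies strictly between the two bounds of~\cite{SGG}.
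\item For $M=2$, $K\geq2$ and positive gains, the cut-set bound is loose at every SNR (Corollary~\ref{cor:loose}).
\item For all $M$, $K$ and nonnegative gains, we obtain the wideband capacity region, with no margin condition (Theorem~\ref{thm:wide}).
\end{itemize}
We do not determine the capacity for all parameters. At finite bandwidth, equally weak receivers and sum rates above one bit remain open in general.

{\bf Related Work:} Ozarow's code was extended to more users in~\cite{Kramer} and to a multi-antenna receiver in~\cite{JG}. We use the state-space and all-pass descriptions of such codes from~\cite{Elia,Kim,AWKJ}, as well as Ozarow's idea of superposing a non-feedback codeword. Lapidoth and Wigger~\cite{LW} combined a linear inner code with a block Markov outer code for the MAC with imperfect feedback. Our scheme has the same architecture. The new ingredients are the correction and the rotations, which make it lossless for multicast.

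Our converse rests on the dependence-balance idea of Hekstra and Willems~\cite{HW}, applied to Gaussian networks in~\cite{TU,SGK,GK}. The closest work is that of Sula, Gastpar and Kramer~\cite{SGK}, who obtained the sum capacity of the symmetric Gaussian MAC by a factorization argument. We instead combine the I-MMSE relation~\cite{GSV} with a Riccati inequality and an explicit dual solution. For a single receiver, feedback does not enlarge the infinite-bandwidth capacity region~\cite{LH}. With several receivers it does, and we find by how much for nonnegative gains.

\section{Model}

We use the model of~\cite{SGG}. At time $i$, the vector of the $K$ outputs is
\begin{align*}
Y_i=GX_i+Z_i ,
\end{align*}
where the $Z_i\sim\CN(0,I_K)$ are independent. The $k$th row of $G$ is $g_k=(g_{1k},\dots,g_{Mk})$, and $\SNR_{mk}:=|g_{mk}|^2$. We assume that $G$ has no zero row or column. We call the gains \emph{coherent} if they are real and nonnegative.

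The messages $W_m$ are independent and uniform, with rates $R_m$ in nats. Transmitter $m$ sends $X_{mi}=f_{mi}(W_m,Y^{i-1})$, subject to $\sum_{i=1}^N\E|X_{mi}|^2\le N$. Receiver $k$ must recover all messages from $Y_k^N$ with vanishing error probability. The capacity region $\mathcal C$ is closed and convex, and it is the closure of its points with positive coordinates. Throughout,
\begin{align*}
J:=G^*G,\qquad S_m:=J_{mm}=\sum_k\SNR_{mk},\qquad R:=\sum_mR_m,\qquad P:=e^R-1 .
\end{align*}
For an input covariance $Q$, we write $P_k:=g_kQg_k^*$ for the signal power at receiver $k$.

\section{Main Results}

In this section $M=2$ and $c:=J_{12}$. For $R_1,R_2>0$, define
\begin{align}
\Lambda_\lambda:=\begin{bmatrix} S_1/(e^{R_1}-1) & \lambda\\ \bar\lambda & S_2/(e^{R_2}-1)\end{bmatrix},
\qquad
\mathcal D:=\left\{\lambda\in\mathbb C:\ e^{R}|\lambda|^2\le|\lambda+c|^2\right\}.
\end{align}
The set $\mathcal D$ is a closed disc that contains $0$. We call a matrix $Q\succ0$ with unit diagonal \emph{admissible} if $Q^{-1}\preceq\Lambda_\lambda$ for some $\lambda\in\mathcal D$.

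\begin{theorem}[Inner Bound]\label{thm:inner}
A positive pair $(R_1,R_2)$ lies in $\mathcal C$ if some admissible $Q$ satisfies
\begin{align}\label{eq:margin}
P<1,\qquad P_1\ge P,\qquad P_k\ge\kappa(P)\,P\quad\forall k\ge2 .
\end{align}
Here $\kappa(P):=2/(1-P)$ if $G$ has rank one, and $\kappa(P):=4/(1-P)^2$ otherwise.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:ach}.
\end{IEEEproof}

\begin{theorem}[Outer Bound]\label{thm:outer}
For every positive pair $(R_1,R_2)\in\mathcal C$, some admissible $Q$ satisfies $P_k\ge P$ for all $k$.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:conv}.
\end{IEEEproof}

Let $\bar{\mathcal C}$ be the closure of the set of positive pairs allowed by Theorem~\ref{thm:outer}.

\begin{remark}
The disc $\mathcal D$ places $\bar{\mathcal C}$ between the two known bounds. If $\lambda$ is unrestricted, admissibility says only that $R_m\le\log(1+(1-|Q_{12}|^2)S_m)$, which is the cut-set bound. If $\lambda=0$, it says that $Q$ dominates the covariance of two independent codewords of rates $R_1$ and $R_2$, which is Cover-Leung's region. $\Box$
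\end{remark}

\begin{corollary}[Capacity Region]\label{cor:exact}
Let $\bar P:=(|g_{11}|+|g_{21}|)^2$. Then $\mathcal C=\bar{\mathcal C}$ in each of the following cases.
\begin{enumerate}
\item[(a)] The phases are arbitrary, $\bar P<1$, and $(|g_{1k}|-|g_{2k}|)^2\ge\kappa(\bar P)\bar P$ for all $k\ge2$.
\item[(b)] The gains are coherent, $\bar P<1$, and each $k\ge2$ satisfies either $\SNR_{1k}+\SNR_{2k}\ge\kappa(\bar P)\bar P$, or $\SNR_{mk}\ge\kappa(\bar P)\SNR_{m1}$ for both $m$.
\item[(c)] The columns of $G$ are orthogonal, with no restriction on the SNRs.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Take a positive pair and a matrix $Q$ as in Theorem~\ref{thm:outer}. Then $P\le P_1\le\bar P$. In case (a), \eqref{eq:margin} follows from $P_k\ge(|g_{1k}|-|g_{2k}|)^2$.

In case (b) we may assume $\re Q_{12}\ge0$. Otherwise we replace $Q$ by $I$, which lowers no $P_k$ and is admissible with $\lambda=0$, since $(Q^{-1})_{mm}\ge1$. Each of the two alternatives now implies \eqref{eq:margin}.

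In case (c) we have $\mathcal D=\{0\}$. Apply Lemma~\ref{lem:outercode} below with $n=1$ and $X=U+V$, where $V\sim\CN(0,\Lambda_0^{-1})$ and $U\sim\CN(0,Q-\Lambda_0^{-1})$.
\end{IEEEproof}

\begin{corollary}[Looseness of the Cut-Set Bound]\label{cor:loose}
If $K\ge2$ and all gains are positive, then $\mathcal C$ is strictly smaller than the cut-set region of~\cite[Theorem~2]{SGG}.
\end{corollary}
\begin{IEEEproof}
Let $Q_\rho$ have unit diagonal and off-diagonal entry $\rho$, and put $R_m=\log(1+(1-\rho^2)S_m)$. By continuity, $P=\min_kg_kQ_\rho g_k^*$ for some $\rho\in(0,1)$. The resulting pair lies in the cut-set region. Suppose that it lies in $\mathcal C$, and take $Q$ and $\lambda$ from Theorem~\ref{thm:outer}.

The conditions $P_k\ge P$ force $\re Q_{12}\ge\rho$, and admissibility forces $|Q_{12}|\le\rho$. So $Q=Q_\rho$. The positive semidefinite matrix $\Lambda_\lambda-Q^{-1}$ then has zero diagonal, and hence vanishes. For every $\lambda\in\mathcal D$,
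\begin{align}\label{eq:det}
\det(\Lambda_\lambda+J)=e^R(\Lambda_\lambda)_{11}(\Lambda_\lambda)_{22}-|\lambda+c|^2\le e^R\det\Lambda_\lambda .
\end{align}
Therefore $1+\sum_kP_k\le\det(I+GQG^*)\le e^R=1+\min_kP_k$, which is impossible for $K\ge2$.
\end{IEEEproof}

{\bf Feedback Gain:} Suppose that $g_{1k}=g_{2k}=\sqrt{s_k}$, that $s_1$ is the smallest of the $s_k$, and that $K\geq2$. Let $S=\sum_ks_k$. In the weak-receiver regime, Theorem~\ref{thm:M} shows that the sum capacity solves the first equation below. The best sum rate in~\cite[Theorem~1]{SGG} solves the second:
\begin{align*}
\frac{e^R-1}{s_1}+\frac{(e^{R/2}-1)(1+e^{-R/2})}{S}=4,
\qquad\qquad
\frac{e^R-1}{s_1}+\frac{2(e^{R/2}-1)}{S}=4 .
\end{align*}
Thus the capacity is strictly above that inner bound. It is strictly below the cut-set bound, because here the pair excluded in Corollary~\ref{cor:loose} is the symmetric point of largest sum rate. Table~\ref{tab} gives numerical values. $\Box$

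\begin{table}[h]
\caption{Sum rates in bits for identical transmitters and two receivers}\label{tab}
\centering
\begin{tabular}{cc|cccc}
$M$ & $(s_1,s_2)$ & No feedback & Inner bound of~\cite{SGG} & Capacity & Cut-set bound\\ \hline
$2$ & $(0.1,\,0.4)$ & $0.263$ & $0.419$ & $0.423$ & $0.447$\\
$10$ & $(0.01,\,0.04)$ & $0.138$ & $0.445$ & $0.481$ & $0.502$
\end{tabular}
\end{table}

\section{Finite-Bandwidth Channel}

\subsection{Achievability: Proof of Theorem~\ref{thm:inner}}\label{sec:ach}

{\bf Motivating Example:} Consider one transmitter of power $P$, a weak receiver with $Y_1=X+Z_1$, and a second receiver that sees $X$ with very little noise. In steady state, the standard linear feedback code for receiver 1 sends
\begin{align*}
X_{i+1}=\frac{X_i-PZ_{1i}}{\sqrt{1+P}} .
\end{align*}
The output $Y_1$ is white, and receiver 1 obtains the rate $\log(1+P)$. Receiver 2 obtains rate zero, since after the first few symbols it sees only a filtered version of $Z_1$.

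However, $X$ is not white. Its variance is $P$, while its innovation variance is $P^2/(1+P)$. Run many copies of the code in parallel, and multiply the vector sent in each round by a unitary matrix chosen according to a message. This changes neither the power nor the law of $Y_1$. It does whiten $X$, and all of the added entropy is message information. Receiver 2 thus obtains about $\log(1+1/P)$, which exceeds $\log(1+P)$ exactly when $P<1$.

We develop this idea in three lemmas, each valid for any $M$. An \emph{inner code} of length $n$ consists of independent random elements $U,V_1,\dots,V_M$ and maps $X_{mi}=\phi_{mi}(U,V_m,Y^{i-1})$ of average power at most $1$. We write $V=(V_1,\dots,V_M)$, and $\cS$ ranges over the nonempty proper subsets of $\{1,\dots,M\}$. The first lemma is the scheme of~\cite{CL,SGG}, used as an outer code.

\begin{lemma}\label{lem:outercode}
For any inner code, $\mathcal C$ contains all rate tuples such that, for all $\cS$ and $k$,
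\begin{align}\label{eq:outercode}
n\sum_{m\in\cS}R_m\le I(V_\cS;Y^n|V_{\cS^c},U),\qquad nR\le I(U,V;Y_k^n).
\end{align}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:outercode}.
\end{IEEEproof}

\begin{lemma}[Rotations]\label{lem:rot}
If the inner code is linear and $(U,V)$ is circularly symmetric Gaussian, then $I(U,V;Y_k^n)$ in \eqref{eq:outercode} may be replaced by
\begin{align}\label{eq:rot}
\sum_{i=1}^n\log(\pi e\Var Y_{ki})-h(Y_k^n|U,V).
\end{align}
\end{lemma}
\begin{IEEEproof}
Run $L$ independent copies of the code in $n$ rounds of $L$ channel uses. In round $i$, every transmitter multiplies its vector of $L$ inputs by the same unitary matrix $\Omega_i$. The $\Omega_i$ are independent and Haar distributed, and we include them in $U$. The transmitters undo the rotation on the feedback. The de-rotated system consists of $L$ independent copies of the original one, and it is independent of the $\Omega_i$. So the power is unchanged, and both $I(V_\cS;Y^n|V_{\cS^c},U)$ and $h(Y_k^n|U,V)$ are multiplied by $L$.

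In round $i$, receiver $k$ observes $\Omega_iy_i$, where $y_i\sim\CN(0,\sigma_i^2I_L)$ and $\sigma_i^2=\Var Y_{ki}$. The directions of the $n$ observed vectors are independent, uniform, and independent of the norms. Hence all dependence among these vectors lies in $t_i:=\|y_i\|^2$, and
\begin{align*}
h(\Omega_1y_1,\dots,\Omega_ny_n)=L\sum_i\log(\pi e\sigma_i^2)-\Big[\sum_ih(t_i)-h(t_1,\dots,t_n)\Big].
\end{align*}
Since $t_i\ge0$ has mean $L\sigma_i^2$, we have $h(t_i)\le\log(eL\sigma_i^2)$. The vector $(t_1,\dots,t_n)$ is a sum of $L$ independent copies of $(|Y_{k1}|^2,\dots,|Y_{kn}|^2)$, which has a bounded density. Its entropy is therefore bounded below uniformly in $L$. The bracket is thus $O(\log L)$. Apply Lemma~\ref{lem:outercode} and let $L\to\infty$.
\end{IEEEproof}

The next lemma converts a linear feedback code, designed for a fictitious receiver that sees all of $Y$, into a multicast code of the same rates.

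\begin{lemma}\label{lem:lift}
Let $A=\diag(a_1,\dots,a_M)$ with $|a_m|>1$, let $D\succeq0$ be diagonal, and put $\Sigma_0=I+GDG^*$. Suppose that $\Gamma\succ0$ satisfies
\begin{align}\label{eq:riccati}
\Gamma^{-1}+G^*\Sigma_0^{-1}G=A^*\Gamma^{-1}A .
\end{align}
Consider a rate tuple with $R=\log(|\det A|^2\det\Sigma_0)$ and
\begin{align}\label{eq:subsets}
\sum_{m\in\cS}R_m\le\sum_{m\in\cS}\log|a_m|^2+\log\det(I+G_\cS D_\cS G_\cS^*)\qquad\forall\cS ,
\end{align}
where $G_\cS$ consists of the columns in $\cS$. If some $Q\succeq\Gamma+D$ with unit diagonal satisfies \eqref{eq:margin}, then the tuple lies in $\mathcal C$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:lift}.
\end{IEEEproof}

We now prove Theorem~\ref{thm:inner}. By \eqref{eq:det} and \eqref{eq:margin},
\begin{align*}
\det(I+J\Lambda_\lambda^{-1})\le e^R\le1+P_1\le\det(I+JQ).
\end{align*}
So some $Q_0$ on the segment from $\Lambda_\lambda^{-1}$ to $Q$ has $\det(I+JQ_0)=e^R$. Let $X\sim\CN(0,Q_0)$, $I_1=I(X_1;Y|X_2)$ and $I_2=I(X_2;Y|X_1)$. Then $I(X;Y)=R$, and $Q_0^{-1}\preceq\Lambda_\lambda$ gives $I_m\ge R_m$. Hence $(R_1,R_2)$ lies between $(I_1,R-I_1)$ and $(R-I_2,I_2)$. By time sharing and symmetry, it suffices to achieve the first of these points.

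Let $q_0=\Var(X_1|X_2)$. If $Q_0$ is diagonal, set $D=Q_0$. If instead $I_1=R$, set $D=\diag(q_0,0)$. In both cases $D\preceq Q$, and Lemma~\ref{lem:outercode} achieves the point with $n=1$ and the input $U+V$, where $V\sim\CN(0,D)$ and $U\sim\CN(0,Q-D)$.

Otherwise, for $0\le q<q_0$, put $D=\diag(q,0)$ and $\Gamma=Q_0-D\succ0$. Write $X=X'+\xi$ with independent $X'\sim\CN(0,\Gamma)$ and $\xi\sim\CN(0,D)$, and consider
\begin{align*}
\delta(q):=I(X_1';Y|X_2')+I(X_2';Y|X_1')-I(X';Y).
\end{align*}
We have $\delta(0)=I_1+I_2-R\ge0$. As $q\uparrow q_0$, $X_1'$ becomes a nonzero multiple of $X_2'=X_2$, so $\delta(q)\to-I(X_2;Y)=I_1-R<0$. Choose $q$ with $\delta(q)=0$.

The equation $\delta(q)=0$ says that $\Gamma^{-1}$ and $\Gamma^{-1}+G^*\Sigma_0^{-1}G$ have the same ratio of determinant to product of diagonal entries. For $2\times2$ matrices, this is equivalent to \eqref{eq:riccati} for some diagonal $A$. Comparing diagonals gives $|a_m|>1$ and $\log|a_1|^2=I(X_1';Y|X_2')$. Also, $\det\Sigma_0=1+qS_1$ and $\log|\det A|^2=I(X';Y)$. The chain rule now gives
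\begin{align*}
\log|a_1|^2+\log(1+qS_1)=I_1,\qquad \log|a_2|^2=R-I_1 .
\end{align*}
Lemma~\ref{lem:lift} completes the proof.

\subsection{Outer Bound: Proof of Theorem~\ref{thm:outer}}\label{sec:conv}

We reveal each channel output gradually and track the estimation error. Fix any $M$ and a code of length $N$. Let $i$ be uniform on $\{1,\dots,N\}$, and put $T=(i,Y^{i-1})$, $X=X_i$ and $Q_N=\E[XX^*]$. Let $Y(t)=tGX+Z(t)$ for $0\le t\le1$, where $Z(t)$ is an independent standard Brownian motion in $\mathbb C^K$. Define
\begin{align*}
\tilde X(t):=X-\E[X|T,Y(t)],\qquad \Theta(t):=\E[\tilde X(t)\tilde X(t)^*].
\end{align*}
We write $W$ for all messages, and $W_{-m}$ for all but $W_m$.

\begin{lemma}\label{lem:path}
We have $\Theta(0)\preceq Q_N$, and $d\Theta\preceq-\Theta J\Theta\,dt$ in the Stieltjes sense. Moreover, with $0/0:=0$,
\begin{align}
r:=\tfrac1NI(W;Y^N)&=\int_0^1\tr(J\Theta)\,dt,\label{eq:r}\\
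\tfrac1NI(W_{-m};Y^N|W_m)&\le\int_0^1\Big[\tr(J\Theta)-\frac{(\Theta J\Theta)_{mm}}{\Theta_{mm}}\Big]dt .\label{eq:rm}
\end{align}
\end{lemma}
\begin{IEEEproof}
The first statement is clear. Given $T$, the variable $Y(t+s)$ is a sufficient statistic for $X$ in the pair $(Y(t),Y(t+s))$. Estimating $\tilde X(t)$ linearly from $sG\tilde X(t)+Z(t+s)-Z(t)$ therefore gives
\begin{align*}
\Theta(t+s)\preceq\Theta(t)-s\,\Theta(t)G^*\big(I+sG\Theta(t)G^*\big)^{-1}G\Theta(t).
\end{align*}
So $\Theta$ is nonincreasing, and its derivative is at most $-\Theta J\Theta$ almost everywhere. This proves the second statement.

By the chain rule, the left sides of \eqref{eq:r} and \eqref{eq:rm} are $I(X;Y(1)|T)$ and $I(X;Y(1)|T,W_m)$. The I-MMSE relation~\cite{GSV} states that $I(X;Y(1))=\int_0^1\E\|GX-\E[GX|Y(t)]\|^2dt$ whenever $X$ has finite power. Applied given $T$, it yields \eqref{eq:r}. Given $(T,W_m,Y(t))$, the entry $\tilde X_m(t)$ is known. Estimating $\tilde X(t)$ linearly from this entry yields \eqref{eq:rm}.
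\end{IEEEproof}

Now let $M=2$, and put $r_1=\frac1NI(W_1;Y^N|W_2)$ and $r_2=\frac1NI(W_2;Y^N|W_1)$. For $r_1$, the integrand in \eqref{eq:rm} is $S_1(\Theta_{11}-|\Theta_{12}|^2/\Theta_{22})$, and similarly for $r_2$. Hence
\begin{align}\label{eq:rv}
r_m\le\int_0^1S_m\,v_m^*\Theta v_m\,dt\qquad\text{for any vectors $v_m(t)$ whose $m$th entry is $1$.}
\end{align}

Take a sequence of codes with vanishing error probability whose rates tend to $(R_1,R_2)$. By Fano's inequality, $r_m\to R_m$ and $r\to R$. Along a subsequence, $Q_N\to Q$. The usual maximum-entropy bound at receiver $k$ gives $P\le g_kQg_k^*$. It suffices to show that $Q$ belongs to
\begin{align*}
\mathcal Q:=\{Q':\ Q'\succeq\Lambda_\lambda^{-1}\text{ for some }\lambda\in\mathcal D\text{ with }\Lambda_\lambda\succ0\},
\end{align*}
since we can then raise the diagonal entries of $Q$ to $1$.

Suppose first that $c=0$. The likelihood of the outputs then factors into a function of $W_1$ and a function of $W_2$. So the messages are independent given $(T,Y(t))$, and $\Theta(t)$ is diagonal. Since $r_m\le\log(1+S_m\Theta_{mm}(0))$ by the maximum-entropy bound, we get $Q\succeq\Lambda_0^{-1}$.

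Now let $c\ne0$, and suppose that $Q\notin\mathcal Q$. The set $\mathcal Q$ is closed, and it is convex because matrix inversion is convex. It is also closed under adding positive semidefinite matrices. So there is $\Xi\succeq0$ with
\begin{align}\label{eq:sep}
\tr(\Xi Q)<\inf\{\tr(\Xi\Lambda_\lambda^{-1}):\ \lambda\in\mathcal D,\ \Lambda_\lambda\succ0\}.
\end{align}
Adding a small multiple of $I$, we may assume $\Xi\succ0$. The infimum is then attained at some $\lambda$. Put
\begin{align*}
\Lambda(t):=\Lambda_\lambda+tJ,\qquad\bar\Theta(t):=\Lambda(t)^{-1},\qquad\Pi_0:=\bar\Theta(0)\,\Xi\,\bar\Theta(0).
\end{align*}
Note that $\bar\Theta'=-\bar\Theta J\bar\Theta$, so $\bar\Theta$ is the error path of a Gaussian input.

\emph{Multipliers.} The constraint that defines $\mathcal D$ is convex and holds strictly at $0$. The Karush-Kuhn-Tucker condition therefore gives $(\Pi_0)_{12}=\mu(e^R\lambda-\lambda-c)$, where $\mu\ge0$, and $\mu=0$ unless $\lambda\in\partial\mathcal D$. On $\partial\mathcal D$, equality holds in \eqref{eq:det}, and so
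\begin{align*}
\big(\bar\Theta(0)-\bar\Theta(1)\big)_{12}=-\frac{e^R\lambda-\lambda-c}{e^R\det\Lambda_\lambda}.
\end{align*}
With $\omega_0:=\mu e^R\det\Lambda_\lambda\ge0$, the matrix $\Pi_0+\omega_0(\bar\Theta(0)-\bar\Theta(1))$ is thus diagonal and positive definite. Hence there are $\omega_1,\omega_2>0$ such that
\begin{align*}
\Pi(t):=\diag\Big(\frac{\omega_m}{\Lambda_{mm}(t)}-\frac{\omega_m}{\Lambda_{mm}(1)}\Big)_{m=1,2}-\omega_0\big(\bar\Theta(t)-\bar\Theta(1)\big)
\end{align*}
satisfies $\Pi(0)=\Pi_0$. Clearly $\Pi(1)=0$.

\begin{claim}\label{claim:psd}
$\Pi(t)\succeq0$ for all $t\in[0,1]$.
\end{claim}
\begin{IEEEproof}
See Appendix~\ref{app:claim}.
\end{IEEEproof}

\emph{Comparison with the Gaussian path.} Put $\Delta=\Theta-\bar\Theta$ and $\Psi=\Lambda\Pi\Lambda\succeq0$, so that $\Psi(0)=\Xi$ and $\Psi(1)=0$. Lemma~\ref{lem:path} and $\Delta J\Delta\succeq0$ give $d\Delta\preceq-(\bar\Theta J\Delta+\Delta J\bar\Theta)\,dt$. Since $\Psi'=J\Pi\Lambda+\Lambda\Pi J+\Lambda\Pi'\Lambda$, we obtain
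\begin{align*}
d\tr(\Psi\Delta)\le\tr(\Lambda\Pi'\Lambda\Delta)\,dt=\Big[\omega_0\tr(J\Delta)-\sum_{m=1}^2\omega_mS_m\,v_m^*\Delta v_m\Big]dt,
\end{align*}
where $v_m(t)$ is the $m$th column of $\Lambda(t)$ divided by $\Lambda_{mm}(t)$. For the Gaussian path,
\begin{align*}
\int_0^1S_m\,v_m^*\bar\Theta v_m\,dt=\int_0^1\frac{S_m\,dt}{\Lambda_{mm}(t)}=R_m,
\qquad
\int_0^1\tr(J\bar\Theta)\,dt=\log\frac{\det\Lambda(1)}{\det\Lambda(0)} ,
\end{align*}
and the last quantity equals $R$ whenever $\omega_0>0$. Integrating over $[0,1]$ and using \eqref{eq:r} and \eqref{eq:rv}, we get
\begin{align*}
\tr(\Xi Q_N)-\tr(\Xi\Lambda_\lambda^{-1})\ge\tr(\Xi\Delta(0))\ge\sum_{m=1}^2\omega_m(r_m-R_m)-\omega_0(r-R).
\end{align*}
The right side tends to zero. This contradicts \eqref{eq:sep} and completes the proof.

\subsection{Generalization to $M$ Identical Transmitters}

\begin{theorem}[Sum Capacity]\label{thm:M}
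Let $M\ge2$ and $g_{mk}=\sqrt{s_k}$ for all $m$, where $s_1=\min_ks_k$. Put $S=\sum_ks_k$. Let $R^\star$ be the unique positive solution of
\begin{align}\label{eq:M}
(e^R-1)\left[\frac1{s_1}+\frac{1-e^{-R(M-1)/M}}{S\,(e^{R/M}-1)}\right]=M^2 .
\end{align}
The sum capacity is at most $R^\star$. It equals $R^\star$ if $e^{R^\star}<2$ and $s_k\ge2s_1/(2-e^{R^\star})$ for all $k\ge2$.
\end{theorem}
\begin{IEEEproof}
The left side of \eqref{eq:M} increases from $0$ to $\infty$, since $(e^R-1)/(e^{R/M}-1)=\sum_{j=0}^{M-1}e^{jR/M}$. So $R^\star$ is well defined. Let $\mathbf 1$ be the all-ones vector, so that $J=S\mathbf 1\mathbf 1^*$.

\emph{Converse.} Put $x(t)=\mathbf 1^*\Theta(t)\mathbf 1$ and $\eta=M-\mathbf 1^*Q_N\mathbf 1/M\ge0$. Pairing $\Theta\preceq Q_N$ with $I-\mathbf 1\mathbf 1^*/M$ gives $\tr\Theta\le\eta+x/M$. Then
\begin{align*}
r\overset{(a)}{\ge}\frac1N\sum_mI(W_m;Y^N)
\overset{(b)}{\ge}S\int_0^1\sum_m\frac{|(\Theta\mathbf 1)_m|^2}{\Theta_{mm}}\,dt
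\overset{(c)}{\ge}S\int_0^1\varphi(x)\,dt,\qquad \varphi(x):=\frac{x^2}{\eta+x/M},
\end{align*}
where $(a)$ uses the independence of the messages, $(b)$ uses \eqref{eq:r} and \eqref{eq:rm}, and $(c)$ uses the Cauchy-Schwarz inequality.

We next use a single-crossing argument, as in~\cite{GWSV}. Let $x_0=(e^r-1)/S$ and $\bar x(t)=1/(1/x_0+St)$. Both $x$ and $\bar x$ have integral $r/S$. Lemma~\ref{lem:path} gives $dx\le-Sx^2dt$, so $1/x-1/\bar x$ is nondecreasing. Thus $x-\bar x$ is first nonnegative and then nonpositive. Since $\varphi$ is convex, $\varphi'(\bar x(t))$ is nonincreasing in $t$, and
\begin{align*}
\int_0^1[\varphi(x)-\varphi(\bar x)]\,dt\ge\int_0^1\varphi'(\bar x)(x-\bar x)\,dt\ge0 .
\end{align*}
Therefore
\begin{align*}
r\ge S\int_0^1\varphi(\bar x)\,dt=M\log\frac{M\eta+x_0}{M\eta+x_0e^{-r}},
\qquad\text{that is,}\qquad
M\eta\ge x_0\,\frac{1-e^{-r(M-1)/M}}{e^{r/M}-1}.
\end{align*}
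Along a sequence of reliable codes, $r\to R$ and $e^R-1\le s_1(M^2-M\eta)+o(1)$. Hence $R\le R^\star$.

\emph{Achievability.} We apply Lemma~\ref{lem:lift} to Kramer's Fourier code~\cite{Kramer}. Let $R=R^\star$, $R_m=R/M$, $b=e^{R/M}$ and $D=0$. Let $a_m=\sqrt b\,\zeta^m$, where $\zeta$ is a primitive $M$th root of unity. Then $\Gamma^{-1}=\sum_{j\ge1}(A^*)^{-j}JA^{-j}$ solves \eqref{eq:riccati}.

For $j=1,\dots,M$, the Fourier vector $(\zeta^{mj})_m$ is an eigenvector of $\Gamma$ with eigenvalue $\gamma_j=b^j(1-e^{-R})/(SM)$. So $\Gamma$ has constant diagonal $v=\frac1M\sum_j\gamma_j$. Put $Q=\Gamma+(1-v)\mathbf 1\mathbf 1^*$. By \eqref{eq:M},
\begin{align*}
\mathbf 1^*Q\mathbf 1=M^2-M\sum_{j<M}\gamma_j=\frac P{s_1}\ge\frac PS=\mathbf 1^*\Gamma\mathbf 1 .
\end{align*}
Hence $v\le1$, $Q\succeq\Gamma$ and $P_k=Ps_k/s_1$. As $G$ has rank one, the hypothesis is exactly \eqref{eq:margin}.
\end{IEEEproof}

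\begin{remark}
For $K=1$, the upper bound in Theorem~\ref{thm:M} recovers the converse of~\cite{SGK}, in its complex form. $\Box$
\end{remark}

\section{Wideband Channel}

Let $\mathcal C(\epsilon)$ be the capacity region for the channel matrix $\sqrt\epsilon\,G$. Then $\epsilon^{-1}\mathcal C(\epsilon)$ is the capacity region, in nats per second, at bandwidth $1/\epsilon$ and fixed powers.

\begin{theorem}\label{thm:wide}
For all $M$, $K$ and all coherent gains, $\epsilon^{-1}\mathcal C(\epsilon)$ converges as $\epsilon\to0$ to the set $\mathcal C_\infty$ of rate tuples such that, for some $\rho_1,\dots,\rho_M\in[0,1]$,
\begin{align*}
R_m&\le(1-\rho_m^2)\sum_k\SNR_{mk}&&\forall m,\\
\sum_mR_m&\le\sum_m\SNR_{mk}+\sum_{m\ne l}\rho_m\rho_l\sqrt{\SNR_{mk}\SNR_{lk}}&&\forall k .
\end{align*}
More precisely, $(1-O(\epsilon))\,\mathcal C_\infty\subseteq\epsilon^{-1}\mathcal C(\epsilon)\subseteq\mathcal C_\infty$.
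\end{theorem}
\begin{IEEEproof}
For the first inclusion, apply Lemma~\ref{lem:outercode} with $n=1$ and $X_m=\rho_mU+\sqrt{1-\rho_m^2}\,V_m$, where $U$ and the $V_m$ are $\CN(0,1)$. Then use $\log\det(I+\epsilon H)\ge\epsilon\tr H/(1+\epsilon\tr H)$ for $H\succeq0$.

For the second inclusion we may take $\epsilon=1$. Let $r_m=\frac1NI(W_m;Y^N|W_{-m})$. Fix $m\ne l$, and include all messages other than $W_m$ and $W_l$ in $T$. The other inputs are then known, so Lemma~\ref{lem:path} applies to the pair $(m,l)$. Let $\Theta^{\sf av}=\int_0^1\Theta\,dt$ for this pair. By \eqref{eq:rv}, $r_m\le S_m\Theta^{\sf av}_{mm}$ and $r_l\le S_l\Theta^{\sf av}_{ll}$. By \eqref{eq:r} and the independence of the messages,
\begin{align*}
S_m\Theta^{\sf av}_{mm}+S_l\Theta^{\sf av}_{ll}+2J_{ml}\re\Theta^{\sf av}_{ml}\le r_m+r_l .
\end{align*}
If $J_{ml}>0$, this forces $\re\Theta^{\sf av}_{ml}\le0$. If $J_{ml}=0$, then $\Theta^{\sf av}_{ml}=0$, as in Section~\ref{sec:conv}. The $(m,l)$ principal submatrix of $Q_N$ dominates $\Theta^{\sf av}$. Hence
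\begin{align*}
\re(Q_N)_{ml}\le\sqrt{(1-\Theta^{\sf av}_{mm})(1-\Theta^{\sf av}_{ll})}\le\sqrt{(1-r_m/S_m)(1-r_l/S_l)} .
\end{align*}
Along a sequence of reliable codes, $r_m\to R_m$ and $R\le g_kQ_Ng_k^*+o(1)$. Since the gains are nonnegative, the choice $\rho_m^2=1-R_m/S_m$ completes the proof.
\end{IEEEproof}

\begin{remark}
In the two-receiver symmetric example of~\cite{SGG}, put $S=\SNR_1+\SNR_2$ and $c=2\sqrt{\SNR_1\SNR_2}$. The wideband symmetric capacity is $S(S+c)/(2S+c)$ with feedback, and $\min\{\SNR_1,\SNR_2\}$ without. If instead all $MK$ gains are equal, feedback multiplies the wideband sum capacity by exactly $MK/(M+K-1)$. $\Box$
\end{remark}

\section{Conclusion}

We found the exact feedback capacity region of the two-transmitter Gaussian multicast channel with one sufficiently weak receiver, and the corresponding sum capacity for $M$ identical transmitters. For coherent gains, we found the wideband capacity region for all $M$ and $K$.

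Three cases remain open in general: (1) several equally weak receivers at finite bandwidth, where our correction can protect only one of them; (2) sum rates above one bit, where the rotations carry too little information; (3) the wideband limit for arbitrary phases. We do not know whether Theorem~\ref{thm:outer} is tight in these cases.

\appendices

\section{Proof of Lemma~\ref{lem:outercode}}\label{app:outercode}

Regard one run of the inner code as one use of a memoryless channel from $(U,V)$ to $Y^n$. Scale all rates by a factor slightly below $1$, and transmit in $b_0$ long blocks. For every message tuple $w$, draw an i.i.d.\ codeword $u(w)$. For every $w$, $m$ and $w_m'$, draw an i.i.d.\ codeword $v_m(w,w_m')$. All codewords are independent. In block $b$, transmitter $m$ runs the inner code on $u(w^{(b-1)})$ and $v_m(w^{(b-1)},w_m^{(b)})$. The tuples $w^{(0)}$ and $w^{(b_0)}$ are fixed.

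All decoders use threshold tests on information densities. By a union bound over the first error, we may analyze each step assuming that earlier steps were correct.

After block $b$, transmitter $m$ decodes $w^{(b)}$ from the feedback. A wrong candidate differs from $w^{(b)}$ on some set $\cS$ not containing $m$, and its codewords on $\cS$ are independent of the true codewords and the outputs. So the first condition in \eqref{eq:outercode} makes the error probability vanish.

Receiver $k$ decodes backward. Knowing $w^{(b)}$, it recovers $w^{(b-1)}$ from block $b$. All codewords of a wrong candidate are independent of the output, so the second condition in \eqref{eq:outercode} suffices.

Finally, append a small fraction of idle time, and let a transmitter fall silent before it would exceed its energy budget. By the law of large numbers, this happens with vanishing probability. Letting $b_0\to\infty$ and taking the closure completes the proof.

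\section{Proof of Lemma~\ref{lem:lift}}\label{app:lift}

Put $\alpha=|\det A|$, $Q_0=\Gamma+D$, $\Sigma=I+GQ_0G^*$ and $\tau_k=g_kQ_0g_k^*$. By assumption, $\alpha^2\le\alpha^2\det\Sigma_0=1+P<2$. Let $z$ denote the unit delay, and let $e_k$ be the $k$th unit vector.

\textbf{Inner Code:} Let $\theta\sim\CN(0,I_M)$, $\xi_i\sim\CN(0,D)$ and $U_i\sim\CN(0,Q_U)$ be independent, with $Q_U$ chosen below. Set $U=(U_i)_{i\le n}$ and $V_m=(\theta_m,(\xi_{mi})_{i\le n})$. Define
\begin{align*}
p_i=A^{i-1}\theta+\xi_i,\qquad O_i=Gp_i+Z_i,\qquad\hat p_i=\E[p_i|O^{i-1}],\qquad\tilde O_i=O_i-G\hat p_i .
\end{align*}
Let $O_{(1)}$ be the sequence of first coordinates of the $O_i$. We use the filter
\begin{align*}
B(z):=\prod_{m=1}^M\frac{1-a_mz}{1-z/\bar a_m}.
\end{align*}
It is causal and stable, with $B(0)=1$, $B(\infty)=\alpha^2$, and $|B|=\alpha$ on the unit circle. For a vector $u$ with $g_1u=1$, also chosen below, the input is
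\begin{align*}
X_i=(p_i-\hat p_i)+uC_i+U_i,\qquad C_i:=\big((B-1)O_{(1)}\big)_i+g_1\hat p_i .
\end{align*}
Both $\hat p_i$ and the correction $C_i$ are functions of $O^{i-1}$. Given $U$, the sequences $Y^i$ and $O^i$ therefore determine each other, and transmitter $m$ can compute $X_{mi}$. With $\beta_k:=g_ku$, the outputs are
\begin{align}\label{eq:outputs}
Y_{ki}=\tilde O_{ki}+\beta_kC_i+g_kU_i,\qquad\text{where}\qquad\tilde O_{1i}+C_i=(BO_{(1)})_i .
\end{align}

\textbf{Power:} The matrices $\Gamma_i=\Cov(A^{i-1}\theta|O^{i-1})$ obey
\begin{align*}
\Gamma_1=I,\qquad\Gamma_{i+1}^{-1}=(A^*)^{-1}\big(\Gamma_i^{-1}+G^*\Sigma_0^{-1}G\big)A^{-1}.
\end{align*}
This recursion is a contraction, so $\Gamma_i\to\Gamma$ by \eqref{eq:riccati}. Hence $\Cov(p_i-\hat p_i)\to Q_0$ and $\Cov\tilde O_i\to\Sigma$.

The numerator of $B$ cancels the growing modes $a_m^{i-1}\theta_m$. The rest of $O_{(1)}$ is white with variance $(\Sigma_0)_{11}$, so $\Var(BO_{(1)})_i\to\alpha^2(\Sigma_0)_{11}$. As $C_i$ is independent of $\tilde O_i$, \eqref{eq:outputs} gives
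\begin{align}\label{eq:gamma}
\Var C_i\to\gamma:=\alpha^2(\Sigma_0)_{11}-\Sigma_{11},\qquad\gamma+\tau_1\le\alpha^2\det\Sigma_0-1=P\le P_1 .
\end{align}
Here we used $\Sigma_0\succeq I$. Thus $\gamma\le g_1(Q-Q_0)g_1^*$. Choose
\begin{align*}
u=\frac{(Q-Q_0)g_1^*}{g_1(Q-Q_0)g_1^*},\qquad Q_U=Q-Q_0-\gamma uu^* .
\end{align*}
If the denominator vanishes, then $\gamma=0$, and any $u$ with $g_1u=1$ will do. By the Cauchy-Schwarz inequality, $Q_U\succeq0$. In particular,
\begin{align}\label{eq:Pk}
\tau_k+|\beta_k|^2\gamma\le P_k .
\end{align}
The three terms of $X_i$ are independent. So $\Cov X_i\to Q$ and $\Var Y_{ki}\to1+P_k$. The average power tends to $1$ as $n\to\infty$, and any excess is absorbed by a vanishing fraction of idle time. It remains to check the conditions of Lemmas~\ref{lem:outercode} and~\ref{lem:rot} up to $o(n)$.

\textbf{Decoding at the Transmitters:} Let $\Sigma_\cS=I+G_\cS D_\cS G_\cS^*$. Then
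\begin{align*}
I(V_\cS;Y^n|V_{\cS^c},U)=n\log\det\Sigma_\cS+\log\det\Big(I+\sum_{i=0}^{n-1}(A_\cS^*)^iG_\cS^*\Sigma_\cS^{-1}G_\cS A_\cS^i\Big).
\end{align*}
Since $\Sigma_\cS\preceq\Sigma_0$, the last matrix dominates the $\cS$-block of $(A^*)^n\Gamma_{n+1}^{-1}A^n$. The log-determinant of that block is $n\sum_{m\in\cS}\log|a_m|^2+O(1)$. So \eqref{eq:subsets} is sufficient.

\textbf{Decoding at Receiver 1:} By \eqref{eq:outputs}, $Y_{1i}=(BO_{(1)})_i+g_1U_i$. Given $(U,V)$, this is a known signal plus the receiver's own noise filtered by $B$. As $B(0)=1$, we have $h(Y_1^n|U,V)=n\log\pi e$. So \eqref{eq:rot} equals $n\log(1+P_1)+o(n)\ge nR+o(n)$.

\textbf{Decoding at Receiver $k\ge2$:} We have $h(Y_k^n|U,V)=h(Y^\circ_1,\dots,Y^\circ_n)$, where $Y^\circ$ is the part of the output of receiver $k$ that is driven by $Z$. We bound this entropy in three steps.

\emph{Step 1: the transfer function.} The error $s_i=A^{i-1}\theta-\hat p_i$ obeys $s_{i+1}=A(s_i-F_i\tilde O_i)$, where $\tilde O_i=Gs_i+G\xi_i+Z_i$. The Kalman gains $F_i$ tend to $F=\Gamma G^*\Sigma^{-1}$. By \eqref{eq:riccati},
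\begin{align*}
\Phi:=A(I-FG)=A\big(\Gamma^{-1}+G^*\Sigma_0^{-1}G\big)^{-1}\Gamma^{-1}=\Gamma(A^*)^{-1}\Gamma^{-1}.
\end{align*}
This matrix is stable, with eigenvalues $1/\bar a_m$. The limiting transfer function from $Z$ to $\tilde O$ is
\begin{align*}
H(z)=I-zG(I-z\Phi)^{-1}AF,\qquad\text{with}\qquad H(\infty)=(I-GF)^{-1}=\Sigma\Sigma_0^{-1}.
\end{align*}
By \eqref{eq:outputs}, $Y^\circ$ equals $f(z)Z$ up to a term that tends to zero in mean square, where
\begin{align*}
f(z):=(e_k^*-\beta_ke_1^*)H(z)+\beta_kB(z)e_1^* .
\end{align*}
We have $f(0)=e_k^*$ and
\begin{align*}
\nu:=f(\infty)e_k=1+(g_k-\beta_kg_1)\Gamma G^*\Sigma_0^{-1}e_k .
\end{align*}

\emph{Step 2: a prediction filter.} Let $\langle\cdot\rangle$ denote the mean over the unit circle. Then $\langle ff^*\rangle=\lim_i\Var Y_i^\circ\le1+P_k$.

Each entry of $f$ is a polynomial of degree at most $M$ divided by $\prod_m(1-z/\bar a_m)$. So $f/B$ and $1/B$ are analytic on $|z|\ge1$, including $\infty$. The function $f(1/\bar z)^*$ is analytic there too. It agrees with $f^*$ on the circle and equals $e_k$ at $\infty$. On the circle, $\bar B=\alpha^2/B$, and $\alpha^2/B$ equals $1$ at $\infty$. The mean value property at $\infty$ therefore gives
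\begin{align*}
\langle ff^*\bar B^j\rangle=f(\infty)e_k=\nu\qquad\forall j\ge1 .
\end{align*}
Since $|B|\le\alpha<2$ on the unit disc, the filter $1/(2-B)$ is causal and stable. It equals $1$ at $z=0$, so applying it preserves entropy. On the circle,
\begin{align*}
\frac1{|2-B|^2}=\frac{1+2\re\sum_{j\ge1}(\bar B/2)^j}{4-\alpha^2}.
\end{align*}
The variance of the filtered sequence thus tends to $(\langle ff^*\rangle+2\re\nu)/(4-\alpha^2)$. As $\alpha^2\le1+P$,
\begin{align*}
\frac1nh(Y_k^n|U,V)\le\log\Big(\pi e\,\frac{1+P_k+2\re\nu}{3-P}\Big)+o(1).
\end{align*}
Consequently, \eqref{eq:rot} is at least $n\log(1+P)+o(n)$ provided that
\begin{align}\label{eq:final}
(1+P_k)(1-P)\ge(1+P)\re\nu .
\end{align}

\emph{Step 3: bounding $\nu$.} If $G$ has rank one, then $g_k=\beta_kg_1$ and $\nu=1$. In this case \eqref{eq:final} reads $P_k\ge2P/(1-P)$, as required.

In general, let $E=\Sigma_0^{-1/2}G\Gamma G^*\Sigma_0^{-1/2}\succeq0$. By \eqref{eq:riccati}, $\det(I+E)=\alpha^2$, so $\tr E\le\alpha^2-1$. The vectors $x_1=\Sigma_0^{1/2}e_1$ and $x_2=\Sigma_0^{-1/2}e_k$ are orthogonal, and $\|x_2\|\le1$. Hence
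\begin{align*}
x_2^*Ex_2\le\tr E-\frac{x_1^*Ex_1}{\|x_1\|^2}\le\alpha^2-\frac{\Sigma_{11}}{(\Sigma_0)_{11}}=\frac{\gamma}{(\Sigma_0)_{11}}\le\gamma .
\end{align*}
The left side equals $\|\Gamma^{1/2}G^*\Sigma_0^{-1}e_k\|^2$. Applying the Cauchy-Schwarz inequality twice, and then \eqref{eq:gamma} and \eqref{eq:Pk}, we get
\begin{align*}
|\nu-1|\le\sqrt\gamma\,\big(\sqrt{\tau_k}+|\beta_k|\sqrt{\tau_1}\big)\le\sqrt{(\tau_k+|\beta_k|^2\gamma)(\gamma+\tau_1)}\le\sqrt{P_kP}.
\end{align*}
Write $P_k=y^2P$ with $y>0$. Then $\re\nu\le1+yP$, and
\begin{align*}
(1+y^2P)(1-P)-(1+P)(1+yP)=P\,(y+1)\big(y(1-P)-2\big).
\end{align*}
So \eqref{eq:final} holds whenever $P_k\ge4P/(1-P)^2$. This completes the proof.

\section{Proof of Claim~\ref{claim:psd}}\label{app:claim}

The claim is clear if $\omega_0=0$. Otherwise we may scale $\Xi$ so that $\omega_0=1$. Then $\lambda\in\partial\mathcal D$, so $\Lambda(1)=A^*\Lambda(0)A$ for a diagonal $A$ with $|a_m|^2=e^{R_m}$. Write $\Theta_0=\bar\Theta(0)$ and $\Theta_1=\bar\Theta(1)=A^{-1}\Theta_0(A^*)^{-1}$.

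\textbf{Reduction to One Endpoint:} Let $E(t)=\diag\big(\Lambda_{mm}(t)\Lambda_{mm}(1)/(\omega_mS_m)\big)$. The matrix inversion lemma gives
\begin{align*}
\Pi(t)=(1-t)\Big[E(t)^{-1}-\Theta_1G^*\big(I-(1-t)G\Theta_1G^*\big)^{-1}G\Theta_1\Big],
\end{align*}
where $I-(1-t)G\Theta_1G^*\succ0$ because $\Lambda(t)\succ0$. By Schur complements, the bracket is positive semidefinite if and only if
\begin{align*}
I-(1-t)G\Theta_1G^*\succeq G\Theta_1E(t)\Theta_1G^* .
\end{align*}
This condition is affine in $t$. It holds at $t=0$, since $\Pi(0)\succeq0$. So it suffices to check that the bracket is positive semidefinite at $t=1$.

Put $D=E(0)^{-1}$, so that $E(1)^{-1}=A^{-1}D(A^*)^{-1}$. We know that $D\succeq M_0$, and we must show that $D\succeq M_1$, where
\begin{align*}
M_0:=\Theta_0-\Theta_1,\qquad M_1:=A\Theta_1J\Theta_1A^*=\Theta_0-\Theta_0(A^*)^{-1}\Theta_0^{-1}A^{-1}\Theta_0 .
\end{align*}
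The last equality uses $J=\Theta_1^{-1}-\Theta_0^{-1}$.

\textbf{The Endpoint Inequality:} A diagonal congruence commutes with $A$. We may therefore assume that $\Theta_0$ has unit diagonal and off-diagonal entry $\rho\in[0,1)$. Put
\begin{align*}
x_m=1/a_m,\qquad w=1-x_1\bar x_2,\qquad\varepsilon=\frac{|x_1-x_2|^2}{1-\rho^2}.
\end{align*}
Direct multiplication gives
\begin{align*}
(M_0)_{12}=\rho w,\qquad M_0-M_1=\rho\varepsilon\begin{bmatrix}\rho&1\\1&\rho\end{bmatrix}.
\end{align*}
Let $d_1,d_2\ge0$ be the diagonal entries of $D-M_0$. Since $D$ is diagonal, $\sqrt{d_1d_2}\ge\rho|w|$. The matrix $D-M_1$ has diagonal entries $d_m+\rho^2\varepsilon$ and off-diagonal entry $-\rho(w-\varepsilon)$.

Because $|x_m|<1$, we have $(1-\rho)\varepsilon\le|x_1-x_2|^2\le2\re w$. This implies $|w-(1-\rho)\varepsilon|\le|w|$. Hence
\begin{align*}
\rho|w-\varepsilon|\le\rho|w|+\rho^2\varepsilon\le\sqrt{d_1d_2}+\rho^2\varepsilon\le\sqrt{(d_1+\rho^2\varepsilon)(d_2+\rho^2\varepsilon)} .
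\end{align*}
Thus $D\succeq M_1$, which completes the proof.

\end{document}
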